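# One Tax Makes Equilibrium Selection NP-Hard for Resource Allocation with Gains and Arc Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the allocation of divisible resources to tasks with convex piecewise quadratic costs, over arcs that carry gains, linear costs and proportional taxes. Without taxes, the equilibria are the solutions of a convex program. We prove that one taxed arc, at any fixed rational rate, makes it NP-complete to decide whether a given price reaches a threshold in some equilibrium. An auction still decides this question, up to an $\epsilon$-perturbation of the arc values, in pseudo-polynomial time that is nearly linear in $1/\epsilon$. When many arcs may be taxed, no algorithm achieves a smaller exponent unless the Strong Exponential Time Hypothesis fails. The construction also shows that feasibility of max-closed semilinear constraints is NP-complete.**

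## I. INTRODUCTION

In the Nonlinear Resource Allocation Problem (RAP), $N$ sources divide their supplies among $M$ sinks. Each arc multiplies its flow by a gain, and each sink incurs a convex cost that depends on the total it receives. The model covers the distribution of search effort [2] and linear Fisher markets [4]. With linear arc costs added, it covers spatial trade [5] with losses in transit.

Bangla and Castañón [1] solve RAP by an auction in which sink prices only fall. Their bound on the number of bids is linear in $1/\epsilon$, where $\epsilon$ is the bidding tolerance. A related relaxation method for networks with gains is due to Tseng and Bertsekas [3]. For RAP itself the factor $1/\epsilon$ is avoidable, because the problem is convex and admits algorithms polynomial in $\log(1/\epsilon)$ [4].

Auctions, however, do not need convexity. A gain has two roles in RAP: it converts the flow sent into the flow received, and it converts the price at a sink into the value seen by a source. The convex program exists because the two factors agree. They disagree as soon as an arc carries a commission or an ad valorem tariff [6], or a source bids with a wrong estimate of its gain. Sinks then remain substitutes, and monotone bidding still works. Approximation algorithms with running time polynomial in $1/\epsilon$ are known for several markets with such frictions [7], [8]. Is this dependence a weakness of the method, or is it inherent in what an auction computes?

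We show that it is inherent. A descending auction can select the equilibrium with the highest prices, and this selection is hard. For piecewise quadratic sink costs and linear arc costs, we prove the following.

1) With a single taxed arc, at any fixed rational rate in $(0,1)$, it is NP-complete to decide whether a given price reaches a threshold in some equilibrium. It is coNP-complete to decide whether the equilibrium prices are unique. If demands are fixed, even the existence of an equilibrium is NP-complete (Proposition 3).
2) For arbitrary gains and taxes, an auction finds the greatest equilibrium of an $\epsilon$-perturbed market. Its running time is $K$ times a polynomial in the input length, where $K$ is the number of price levels at tolerance $\epsilon$ (Proposition 2).
3) Under the Strong Exponential Time Hypothesis (SETH) [9], no algorithm can replace $K$ by $K^{1-\delta}$ for any $\delta>0$. This holds with bounded gains and one fixed tax rate, applied to many arcs (Proposition 4).
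4) The constraint satisfaction problem for max-closed semilinear relations is NP-complete, already for four fixed relations (Proposition 5). Its complexity was left open by Bodirsky and Mamino [10], who placed the translation-invariant case in NP $\cap$ coNP.

The closest hardness results known to us rely on discrete input. Extremal fixed points of a monotone map are NP-hard to compute when the map is given by a Boolean circuit [11], and monotone inequalities in two variables are NP-hard over the integers [12]. Here all quantities are divisible and each arc value is an affine function of one price. The results also contrast with the recent polynomial algorithms for fixed points of contractions in the $\ell_1$ norm [13] and in the $\ell_\infty$ norm (due to OpenAI; see [14]).

Several of our tools are borrowed. The auction is a deferred acceptance procedure in the manner of Kelso and Crawford [15], and Dean and Swar [16] treated such procedures in networks with gains. The reduction uses two-rail encoding of negation [17] and geometrically decreasing supplies [18]. Disser and Skutella [19] showed that the path of a flow algorithm can enumerate the candidate solutions of an NP-hard problem. The new step is to let one price carry out such an enumeration through monotone gates, and to let a tax turn the successful candidates into equilibria.

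Section II defines the market. Section III gives the auction. Section IV encodes a Boolean formula in a market, and Section V derives the lower bounds. Section VI concludes.

## II. PROBLEM FORMULATION

Let $G=(W,T,E)$ be a bipartite graph without isolated nodes, with $N$ sources $W$ and $M$ sinks $T$. Write $T_i$ for the neighbors of source $i$ and $W_j$ for those of sink $j$. Source $i$ has a *supply* $s_i>0$. Arc $(i,j)$ has a *gain* $c_{ij}>0$, a *cost* $r_{ij}\ge 0$ and a *tax rate* $\tau_{ij}\in[0,1)$. A flow $\mathbf x\ge \mathbf 0$ is *feasible*, with demand vector $\mathbf z$, if

$$\sum_{j\in T_i}x_{ij}=s_i\quad\forall\, i\in W,\qquad \sum_{i\in W_j}c_{ij}x_{ij}=z_j\quad\forall\, j\in T. \tag{1}$$

At price $p$, the *value* of arc $(i,j)$ to its source is

$$v_{ij}(p)=a_{ij}p-r_{ij},\qquad a_{ij}=(1-\tau_{ij})c_{ij}. \tag{2}$$

Sink $j$ has a continuous, non-increasing, convex cost $f_j:\Re^+\to\Re$ with finitely many linear or quadratic pieces. Let $f_j^-$ and $f_j^+$ be its one-sided derivatives, and put

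$$P_j=-f_j^+(0),\qquad \Phi_j(0)=\{P_j\},\qquad \Phi_j(z)=[-f_j^+(z),-f_j^-(z)]\ \text{ for } z>0 .$$

The graph of $\Phi_j$ is the *demand curve* of $j$. It is a descending polygonal line that ends in a horizontal ray, and it is given by its breakpoints. All data are rational and written in binary. We call such an instance a *market*.

An *equilibrium* is a feasible flow together with prices $\mathbf p$ such that, for $u_{ij}=v_{ij}(p_j)$,

$$p_j\in\Phi_j(z_j)\qquad\forall\, j\in T, \tag{3a}$$

$$x_{ij}>0\ \Longrightarrow\ u_{ij}=\mu_i\triangleq\max_{k\in T_i}u_{ik}\qquad\forall\,(i,j)\in E. \tag{3b}$$

Without taxes, these are the optimality conditions for minimizing $\sum_j f_j(z_j)+\sum r_{ij}x_{ij}$ subject to (1). If also $\mathbf r=\mathbf 0$, the problem is RAP. Adding one constant to all arc costs changes no equilibrium, so we may use negative arc costs in constructions.

An *$\epsilon$-perturbation* of a market replaces each $v_{ij}$ by a non-decreasing function $\tilde v_{ij}:\Re\to\Re$ with $|\tilde v_{ij}-v_{ij}|\le\epsilon$. Its equilibria are defined by (3), where $u_{ij}$ may be any number between the left and right limits of $\tilde v_{ij}$ at $p_j$. In particular,

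$$|u_{ij}-v_{ij}(p_j)|\le\epsilon. \tag{4}$$

Given a market, a sink $o$ and a threshold $\theta$, we consider two problems.

- PRICE: decide whether some equilibrium has $p_o\ge\theta$.
- $\epsilon$-PRICE: given also a rational $\epsilon>0$, answer yes if every $\epsilon$-perturbation has an equilibrium with $p_o\ge\theta$, and no if none has. In all other cases either answer is allowed.

With $a_{\max}=\max a_{ij}$ and $p_{\max}=\max P_j$, the *number of price levels* is

$$K\triangleq 1+\lfloor a_{\max}\,p_{\max}/\epsilon\rfloor .$$

It corresponds to the factor $p_{\max}c_{\max}/\epsilon$ in the bound of [1].

*Lemma 1:* For every $\epsilon\ge0$, every $\epsilon$-perturbation of a market has an equilibrium.

*Proof:* Consider the compact convex set of triples $(\mathbf x,\mathbf p,\mathbf u)$ with $\mathbf x$ feasible, $p_j\in[0,P_j]$ and $u_{ij}\in[v_{ij}(0)-\epsilon,\,v_{ij}(P_j)+\epsilon]$. Map a triple to the product of three sets: the feasible flows that satisfy (3b) for $\mathbf u$, the prices that satisfy (3a) for $\mathbf x$, and the values allowed at $\mathbf p$. This map has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is an equilibrium. ■

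Our hard markets use taxes, gains and arc costs together. The following standard comparison arguments explain why. In each case below, any one equilibrium certifies the answer to PRICE, whether it is yes or no.

*Proposition 1:* Let every $f_j$ be differentiable. The equilibrium prices are unique if

a) there are no taxes, or

b) all gains equal one, or

c) there are no arc costs, every $f_j'$ is negative, and on no cycle of $G$ do the two alternating sets of arcs have the same product of the $a_{ij}$.

*Proof:* Let $(\mathbf x,\mathbf p)$ and $(\mathbf x',\mathbf p')$ be equilibria with $p_j>p'_j$ for some $j$. By differentiability, every such $j$ has $z_j<z'_j$.

a) Adding the optimality inequalities of the sources at the two price vectors gives $\sum_j(p_j-p_j')(z_j-z_j')\ge0$. But no term is positive and one is negative.

b) Let $J=\{j:p_j>p'_j\}$. A source that ships into $J$ under $\mathbf x'$ has $\mu_i>\mu_i'$, so it ships only into $J$ under $\mathbf x$. Hence $\sum_Jz_j\ge\sum_Jz_j'$, a contradiction.

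c) Let $J$ be the set of sinks that maximize $p_j/p_j'$, and let $I$ be the set of sources that ship into $J$ under $\mathbf x'$. These sources ship only into $J$ under $\mathbf x$. Their best arcs into $J$ are the same at both price vectors, and by assumption these arcs form a forest. So there are positive $\nu_i,\pi_j$ with $c_{ij}\pi_j=\nu_i$ on all of them. Then $\sum_J\pi_jz_j'\le\sum_I\nu_is_i\le\sum_J\pi_jz_j$, a contradiction. ■

## III. AUCTION ALGORITHM

The auction replaces each arc value by a staircase and solves the perturbed market exactly. Unlike the algorithm of [1], it resolves cycles explicitly.

Give the arcs distinct numbers $\alpha_e\in\{1,\dots,|E|\}/(|E|+1)$, and let $\Delta=\epsilon/a_{\max}$. For an arc $e=(i,j)$ and an integer $k$, put

$$b_{e,k}=P_j-(k+\alpha_e)\Delta,\qquad w_{e,k}=v_e(b_{e,k})+\alpha_e/Q .$$

Here $Q$ is the least common denominator of $\epsilon$ and of all the numbers $v_e(b_{e,0})$ and $a_e\Delta$. Define $\tilde v_e(p)=w_{e,k}$ for $b_{e,k}\le p<b_{e,k-1}$. Since $a_e\Delta\le\epsilon$ and $1/Q\le\epsilon$, this is an $\epsilon$-perturbation. We call it the *staircase market*. In it, the value $w_{e,k}$ is allowed at every price in $[b_{e,k},b_{e,k-1}]$, and every value in $[w_{e,k+1},w_{e,k}]$ is allowed at the price $b_{e,k}$.

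A *bid* is a pair $\beta=(e,k)$ with $0\le k\le K+1$. It has price $b_\beta$ and value $w_\beta$. By the choice of the $\alpha_e$, the bids at one sink have distinct prices, and the bids of one source have distinct values.

The function $\phi_j(z)=\max\Phi_j(z)$ is non-increasing and left-continuous. So every bid $\beta$ at $j$ has a *capacity* $d(\beta)\in[0,\infty]$ such that

$$\phi_j(z)\ge b_\beta\iff z\le d(\beta). \tag{5}$$

If $d(\beta)$ is finite, then $b_\beta\in\Phi_j(d(\beta))$. Bids with $k\ge K$ have negative prices, and hence infinite capacity.

Initially all bids are *live*. The set of live bids is the only information passed between iterations. An iteration has two phases.

**Bidding Phase:**

1) At each sink $j$, the live bid of highest price is the *marginal bid* $\beta_j$. Let $d_j=d(\beta_j)$, and let $c_j$ be the gain of its arc.
2) Each source $i$ selects $\gamma_i$, the most valuable of its live bids that are not marginal. Let $J_i$ be the set of sinks whose marginal bid belongs to $i$ and is more valuable than $\gamma_i$.

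Suppose that each marginal bid $\beta_j$ is limited to a *quota* $y_j\in[0,s_{\max}]$, where $s_{\max}=\max_i s_i$. In the *greedy flow*, each source takes its live bids in decreasing order of value. It fills marginal bids up to their quotas while its supply lasts, and puts any remainder on $\gamma_i$. The non-marginal bids then deliver to sink $j$ the load

$$\lambda_j(\mathbf y)=\sum_{i:\ \gamma_i\text{ is at }j}c_{ij}\Big(s_i-\sum_{k\in J_i}y_k\Big)^+ .$$

This load is non-increasing in $\mathbf y$, so the map

$$\Psi_j(\mathbf y)=\min\big\{s_{\max},\ (d_j-\lambda_j(\mathbf y))^+/c_j\big\} \tag{6}$$

is non-decreasing on $[0,s_{\max}]^M$. By Tarski's theorem it has a greatest fixed point, which dominates every $\mathbf y'$ with $\mathbf y'\le\Psi(\mathbf y')$.

**Allocation Phase:**

1) Compute the greatest fixed point $\mathbf y$ of $\Psi$.
2) If some sink has $\lambda_j(\mathbf y)>d_j$, choose any such sink and discard $\beta_j$.
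3) Otherwise stop, and return the greedy flow for $\mathbf y$.

A bid with $k=K$ is never discarded. Hence a bid with $k=K+1$ is never marginal, and $\gamma_i$ always exists. There are at most $|E|K+1$ iterations.

*Lemma 2:* An iteration takes time polynomial in the input length.

*Proof:* It suffices to store the first live index of each arc, so the bidding phase is polynomial.

The sets $J_i$ are disjoint. Each $y_k$ therefore occurs in at most one load $\lambda_j$, and we then draw a pointer from $k$ to $j$. The sinks that lie on no cycle of pointers are evaluated by (6) in topological order.

On a cycle, each coordinate is now a function of the preceding one. This function is either constant or an increasing affine function truncated above and below. Such functions are closed under composition. We compose them around the cycle and read off the largest fixed point.

Every number is obtained in $O(N+M)$ affine steps with coefficients taken from the data, together with one division for each cycle. So all numbers have polynomial length. ■

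A *subequilibrium* of the staircase market is defined like an equilibrium, with (3a) weakened to $0\le p_j\le\phi_j(z_j)$. Given a subequilibrium $(\mathbf x',\mathbf p',\mathbf u')$, assign the flow of each arc $e=(i,j)$ to the bid $(e,k)$ with the least $k$ such that $b_{e,k}\le p'_j$. Then every bid $\beta$ of $i$ at $j$ satisfies

$$x'_\beta>0\ \Longrightarrow\ b_\beta\le p_j'\ \text{ and }\ w_\beta\ge\mu_i', \tag{7}$$

$$b_\beta<p_j'\ \Longrightarrow\ w_\beta\le\mu_i'. \tag{8}$$

*Lemma 3:* Fix a subequilibrium. In every iteration, each discarded bid at a sink $j$ has price greater than $p'_j$, and $x'_{\beta_j}\le y_j$ for all $j$.

*Proof:* Assume that the first statement holds at the start of an iteration, as it does initially. By (7), $\mathbf x'$ uses only live bids. Put $y_j'=x'_{\beta_j}$.

If $p_j'<b_{\beta_j}$, then $y'_j=0$. Suppose instead that $p_j'\ge b_{\beta_j}$, and let $\gamma_i$ be at $j$. Its price is below $p_j'$. By (7) and (8), source $i$ uses only bids of value at least $w_{\gamma_i}$. The live bids of this kind are $\gamma_i$ and the $\beta_k$ with $k\in J_i$. Hence $x'_{\gamma_i}=s_i-\sum_{k\in J_i}y'_k$. Together with (5), this gives

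$$\lambda_j(\mathbf y')+c_jy_j'\le z_j'\le d_j. \tag{9}$$

In both cases $y_j'\le\Psi_j(\mathbf y')$, so $\mathbf y'\le\mathbf y$.

By (9), every sink with $p'_j\ge b_{\beta_j}$ has $\lambda_j(\mathbf y)\le\lambda_j(\mathbf y')\le d_j$. Its marginal bid is not discarded, so the first statement is preserved. ■

*Proposition 2:* The auction yields an equilibrium of the staircase market whose prices are at least those of every other equilibrium of that market. Its running time is $K$ times a polynomial in the input length. In particular, it solves $\epsilon$-PRICE within that time.

*Proof:* The time bound follows from Lemma 2. Let $\mathbf x$ be the final greedy flow. It satisfies $z_j\le\lambda_j(\mathbf y)+c_jy_j\le d_j$.

Let $\mu_i$ be the value of the last bid on which source $i$ puts positive flow. Call a live bid of $i$ *rationed* if its value exceeds $\mu_i$. A rationed bid is a marginal bid $\beta_j$ that is filled to a quota $y_j<s_i$. By (6), its sink has $z_j=d_j$.

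Let $\bar b_j$ be the lowest price of a discarded bid at $j$, or $\infty$ if there is none. Set

$$p_j=\begin{cases}b_{\beta_j}&\text{if }\beta_j\text{ is rationed},\\ \min\{\phi_j(z_j),\bar b_j\}&\text{otherwise.}\end{cases}$$

By (5), $b_{\beta_j}\le p_j\le\min\{\phi_j(z_j),\bar b_j\}$. Also $p_j\ge0$, because rationed and discarded bids have finite capacity.

*The sources are satisfied.* Let $(e,k)$ be the first live bid of $e=(i,j)$. Then $b_{e,k}\le p_j\le b_{e,k-1}$.

- If $w_{e,k}\le\mu_i$, take $u_e=w_{e,k}$. This equals $\mu_i$ whenever $e$ carries flow.
- If $w_{e,k}>\mu_i$, the bid is rationed and $p_j=b_{e,k}$. The bid $(e,k+1)$ is live and not marginal, so $w_{e,k+1}\le\mu_i$. We may therefore take $u_e=\mu_i$.

Thus (3b) holds, and we have a subequilibrium.

*The sinks are satisfied.* Lemma 3, applied to this subequilibrium, gives $p_j<\bar b_j$. So $p_j=\phi_j(z_j)$ if $\beta_j$ is not rationed. If it is rationed, then $p_j\in\Phi_j(d_j)=\Phi_j(z_j)$. Thus (3a) holds.

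*The prices are greatest.* Suppose that another equilibrium has $p'_j>p_j$. Then every live bid at $j$ has price below $p_j'$. Take such a bid $\beta$, of source $i$, and let $q$ be the supply that remains when the greedy flow reaches $\beta$.

If $q>0$, all more valuable live bids of $i$ are marginal and filled to their quotas. By (7), (8) and Lemma 3, $\mathbf x'$ uses at $i$ only these bids and $\beta$, and respects the quotas. Hence $x'_\beta\ge q$, which also holds if $q=0$. On the other hand $x_\beta\le q$, strictly if $\beta$ is rationed.

It follows that $z_j'\ge z_j$. If $\beta_j$ is not rationed, then $p_j'\le\phi_j(z'_j)\le\phi_j(z_j)=p_j$. If it is rationed, then $z_j'>d_j$, and (5) gives $p_j'<b_{\beta_j}=p_j$. Both cases contradict $p_j'>p_j$.

To solve $\epsilon$-PRICE, answer yes exactly when $p_o\ge\theta$. ■

## IV. ENCODING A FORMULA IN A MARKET

We build a market in which the price $t$ of one sink $o$ encodes a truth assignment. The other prices evaluate a formula at that assignment. If the formula is false, one source switches to a route with a higher gain and oversupplies $o$, so that $t$ must fall. The tax hides this higher gain from the source.

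### A. Folding the price

Let $F$ be a formula in conjunctive normal form with variables $X_1,\dots,X_n$ and no empty clause. By adding one variable, we may assume that $n\ge2$ and that $\neg X_n$ is a clause. Put $U=2^n$, and for real $t$ define

$$h_1(t)=t-3U,\qquad h_{k+1}(t)=|h_k(t)|-2^{n-k}\quad(1\le k<n).$$

The *score* of the literal $X_k$ is $h_k(t)$, and that of $\neg X_k$ is $-h_k(t)$. The score of a clause is the largest score of its literals. Let $H(t)$ be the smallest score of a clause.

*Lemma 4:*

a) If $F$ is unsatisfiable, then $H(t)\le0$ for all real $t$.

b) If $F$ is satisfiable, then $H(t^*)\ge1$ for some integer $t^*\in(2U,4U)$.

c) $H(0)\le0$ and $H(4U)\le0$. Moreover $|h_k(t)|\le3U$ for $t\in[0,4U]$.

*Proof:* a) Make $X_k$ true exactly when $h_k(t)>0$. Some clause is false, and none of its literals has a positive score.

b) Let $\sigma_k=\pm1$ be the signs of a satisfying assignment. Put $g_n=\sigma_n$ and $g_k=\sigma_k(g_{k+1}+2^{n-k})$. Backward induction gives $1\le\sigma_kg_k\le2^{n-k+1}-1$. For $t^*=3U+g_1$ we have $h_k(t^*)=g_k$ for all $k$. So every true literal scores at least one.

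c) At both endpoints $|h_1|\ge U$. Hence $h_n=|h_1|-(U-2)>0$, and the clause $\neg X_n$ has a negative score. The last claim follows from $|h_{k+1}|\le\max\{|h_k|,2^{n-k}\}$. ■

### B. A monotone circuit

The functions $h_k$ oscillate. For $0<\eta\le1/2$, however, the signals

$$A_k=t+4U+\eta h_k(t),\qquad B_k=t+4U-\eta h_k(t)$$

increase with $t$, and they can be computed by monotone operations alone:

$$A_1=(1+\eta)t+(4-3\eta)U,\qquad B_1=(1-\eta)t+(4+3\eta)U, \tag{10}$$

$$A_{k+1}=\max\{A_k,B_k\}-\eta2^{n-k},\qquad B_{k+1}=\min\{A_k,B_k\}+\eta2^{n-k}. \tag{11}$$

We regard these formulas as a circuit. A gate takes the maximum or the minimum of its incoming wires. A wire adds a constant to the value of the gate it leaves. The only exceptions are the two wires of (10), which have slopes $1\pm\eta$. We treat the input $t$ as a min gate $o$, and $A_1,B_1$ as max gates with one input.

For each clause, add a max gate. Its inputs are $A_k$ for each literal $X_k$ of the clause and $B_k$ for each literal $\neg X_k$. Feed the clause gates into a min gate $Y$, whose value is $t+4U+\eta H(t)$. The last gate is the *switch*

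$$S=\max\{Y-\eta/2,\ t+4U\}.$$

Whenever a wire joins two gates of the same type, insert a one-input gate of the other type. Call the resulting gates, except $o$, the *main gates*. Number them $1,\dots,R$ in topological order, with $A_1,B_1$ first and $S$ last. The number $R$ is linear in the length of $F$ and does not depend on $\eta$.

Finally, choose an integer $L\ge1$ and replace the wire from $o$ to $S$ by a path

$$o=j_0,\ i_1,\ j_1,\ \dots,\ j_{L-1},\ i_L=S .$$

The new gates have one input each. The $i_l$ are max gates and the $j_l$ are min gates. The first wire adds $4U$, and the others add zero.

By Lemma 4c, every wire carries a value in $[2U,10U]$ when $t\in[0,4U]$.

### C. The market

Fix a rational $\tau\in(0,1)$, and put $\rho=1/(1-\tau)$ and $\Gamma=\rho^L-1$. Choose $\eta$, $L$ and a width $\zeta\ge0$ so that

$$\eta\,2^{R+1}\le\Gamma,\qquad \zeta\,(1+R+L\rho^L)\le\min\{1,\Gamma\}/8. \tag{12}$$

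*Nodes and arcs.* Max gates become sources, min gates become sinks, and wires become arcs.

- A wire from sink $j$ to source $i$ gives an arc whose value $v_{ij}$ is the affine function of the wire.
- A wire from source $i$ to sink $j$ that adds $\kappa$ gives an arc with $v_{ij}(p)=p-\kappa$.

We speak of the *input* and *output* arcs of a node according to the direction of the wires.

*Gains and taxes.* The arcs $(A_1,o)$ and $(B_1,o)$ have gains $1+\eta$ and $1-\eta$ and no tax. The $L$ arcs $(i_l,j_{l-1})$ have gain $\rho$ and tax rate $\tau$, so their values have slope one. All other arcs have gain one and no tax.

*Weights.* The main gate numbered $g$ has weight $\omega_g=2^{R-g}$. In particular $\omega_S=1$. For $l=L-1,\dots,1$, put

$$\omega_{j_l}=\rho\,\omega_{i_{l+1}}+1,\qquad \omega_{i_l}=\omega_{j_l}+1 .$$

Let $D$ be the total weight of the main sources minus that of the main sinks. Then $D\ge1$, because $A_1$ outweighs all other main gates together. Set

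$$\omega_o=D+\sum_{l=1}^{L-1}\rho^l+\Gamma/2 .$$

*Supplies and demands.* The supply of a source is its weight. Let $P_o=4U$, and let $P_j=12U$ for every other sink. The demand curve of $j$ is horizontal at price $P_j$ up to $z=\omega_j-\zeta$, descends linearly to price zero at $z=\omega_j+\zeta$, and stays at zero. Thus (3a) implies

$$p_j<P_j\ \Longrightarrow\ z_j\ge\omega_j-\zeta,\qquad p_j>0\ \Longrightarrow\ z_j\le\omega_j+\zeta. \tag{13}$$

For $\zeta>0$ all sink costs are differentiable.

Since $\sum_{g'>g}\omega_{g'}=\omega_g-1$ on the main gates and $R\zeta<1$, the weights have two properties.

- **(W1)** The supply of a source exceeds the sum of $\omega_k+\zeta$ over its output sinks $k$.
- **(W2)** The output sources of a sink $j\ne o$ can together deliver less than $\omega_j-\zeta$ to it.

For the rest of this section, fix an $\epsilon$-perturbation of this market with

$$0\le\epsilon\le\frac{\eta}{8(R+2L)}. \tag{14}$$

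A *state at $t$* is a feasible flow, with prices and allowed values, such that $p_o=t\in[0,4U]$, condition (3b) holds, and (3a) holds at every sink except possibly $o$. The *level* of a source is $\mu_i$, and the level of a sink is $p_j$.

*Lemma 5:* In a state at $t$, the level of every gate is within $(R+2L)\epsilon$ of its value in the circuit. The value $u_{ij}$ of every input arc of a source is within the same distance of the value of its wire. Every sink $j\ne o$ has $|z_j-\omega_j|\le\zeta$.

*Proof:* List all gates other than $o$ in topological order. There are fewer than $R+2L$ of them. We show by induction that the error at the $m$-th gate is at most $m\epsilon$.

Suppose that this gate is a source $i$. Each of its input wires has slope one or comes from $o$, whose level is exact. By (4), the value of each input arc is within $m\epsilon$ of the value of its wire. Hence $\mu_i$ is at least the circuit value minus $m\epsilon$.

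Let $(i,k)$ be an output arc that carries flow, and let its wire add $\kappa$. By (3b) and (4),

$$p_k\ge\mu_i+\kappa-\epsilon\ge2U-(m+1)\epsilon>0 .$$

The arc has gain one, so (13) gives $x_{ik}\le\omega_k+\zeta$. By (W1), the output arcs cannot take the whole supply. So some input arc carries flow, and $\mu_i$ is the largest value of an input arc. This proves the claim for $i$.

Suppose that the gate is a sink $j$. Every input arc $(i,j)$, with wire constant $\kappa$, satisfies

$$p_j\le u_{ij}+\kappa+\epsilon\le\mu_i+\kappa+\epsilon .$$

Hence $p_j$ is at most the circuit value plus $m\epsilon$, and in particular $p_j<12U$. By (13) and (W2), some input arc carries flow. For that arc, $p_j\ge\mu_i+\kappa-\epsilon$. So $p_j$ is at least the circuit value minus $m\epsilon$.

Finally $0<p_j<P_j$, so (13) gives $|z_j-\omega_j|\le\zeta$. ■

*Lemma 6:* In a state at $t$,

$$H(t)\le0\ \Longrightarrow\ z_o>\omega_o+\zeta,\qquad H(t)\ge1\ \Longrightarrow\ z_o<\omega_o-\zeta .$$

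*Proof:* Let $\xi_l$ be the flow on $(i_l,j_{l-1})$. Let $x_A$ and $x_B$ be the flows on $(A_1,o)$ and $(B_1,o)$. For $j\neq o$ write $e_j=z_j-\omega_j$, so that $|e_j|\le\zeta$.

All arcs between main gates have gain one. Conservation of flow over these gates gives

$$x_A+x_B+\xi_L=D-\sum_{j\text{ main}}e_j .$$

Conservation at $i_l$ and $j_l$ gives $\xi_l=1+\rho\,\xi_{l+1}-e_{j_l}$ for $l<L$. Therefore

$$\rho\,\xi_1=\rho^L\xi_L+\sum_{l=1}^{L-1}\rho^l(1-e_{j_l}).$$

Substituting both identities into $z_o=(1+\eta)x_A+(1-\eta)x_B+\rho\,\xi_1$ yields

$$z_o-\omega_o=\Gamma\Big(\xi_L-\frac12\Big)+\eta(x_A-x_B)-\sum_{j\text{ main}}e_j-\sum_{l=1}^{L-1}\rho^le_{j_l}. \tag{15}$$

We have $|x_A-x_B|\le2^{R-1}$. By (12), the last three terms of (15) have total absolute value at most $3\Gamma/8-\zeta$, which is less than $\Gamma/2-\zeta$.

It remains to find $\xi_L$. The switch has supply one and two arcs. Its wire from $Y$ exceeds its other wire by $\eta(H(t)-1/2)$. By Lemma 5 and (14), each arc value is within $\eta/8$ of its wire. So (3b) forces $\xi_L=1$ if $H(t)\le0$, and $\xi_L=0$ if $H(t)\ge1$. Now apply (15). ■

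*Lemma 7:* The perturbed market has an equilibrium with $p_o=0$. If $F$ is unsatisfiable, every equilibrium has $p_o=0$. If $F$ is satisfiable, some equilibrium has $2U<p_o<4U$.

*Proof:* Replace the demand curve of $o$ by the constant price zero. Lemma 1 then gives a state at $0$. By Lemmas 4c and 6, $z_o>\omega_o+\zeta$. So $0\in\Phi_o(z_o)$ for the original curve, and this state is an equilibrium.

Every equilibrium is a state at $t=p_o$. If $F$ is unsatisfiable, Lemmas 4a and 6 give $z_o>\omega_o+\zeta$, and (13) gives $p_o=0$.

If $F$ is satisfiable, take $t^*$ from Lemma 4b. Replace each price $p$ on the demand curve of $o$ by $\max\{p,t^*\}$. Lemma 1 gives an equilibrium of the modified market, which is a state at some $t\ge t^*$.

If $t=t^*$, Lemma 6 gives $z_o<\omega_o-\zeta$. At that demand the modified curve has price $4U$, a contradiction. Hence $t>t^*$. Above $t^*$ the two curves agree, so the state is an equilibrium for the original curve. Finally $t\ne4U$, since $H(4U)\le0$ would force $z_o>\omega_o+\zeta$ and thus $p_o=0$. ■

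## V. LOWER BOUNDS

We first use the shortest path, $L=1$.

*Proposition 3:* Fix a rational $\tau\in(0,1)$. Consider markets in which exactly one arc is taxed, at rate $\tau$, and at most three gains differ from one.

a) PRICE is NP-complete, even for differentiable sink costs. It is NP-hard to distinguish the case where $p_o=0$ in every equilibrium from the case where $p_o>P_o/2$ in some equilibrium.

b) Deciding whether the equilibrium price vector is unique is coNP-complete, even for differentiable sink costs.

c) Suppose that (3a) is replaced by prescribed demands $z_j$, with unrestricted real prices. Then deciding whether an equilibrium exists is NP-complete.

*Proof:* Guess the arcs that may carry flow and one segment of each demand curve. The equilibrium conditions become a linear system in $(\mathbf x,\mathbf p)$. This gives membership in NP for a) and c). Two such guesses, and a coordinate in which the prices differ, certify non-uniqueness.

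For hardness, take $L=1$ and $\eta=\min\{1/2,\ (\rho-1)2^{-R-1}\}$. Let $\zeta$ be the largest number allowed by (12), and let $\epsilon=0$. The market is built in polynomial time and has the stated form. Part a) follows from Lemma 7.

For b), if $F$ is satisfiable, Lemma 7 gives two different price vectors. If it is not, then $p_o=0$, and Lemma 5 with $\epsilon=0$ determines all other prices.

For c), take $\zeta=0$ and prescribe $z_j=\omega_j$. If $F$ is satisfiable, the equilibrium of Lemma 7 with $2U<p_o<4U$ meets these demands, by Lemma 5 and (13).

Conversely, the proof of Lemma 5 uses bounds on prices only to obtain the bounds on demands in (13). With prescribed demands, Lemmas 5 and 6 therefore hold for every real $t$. If $F$ is unsatisfiable, an equilibrium would have $z_o>\omega_o$, which is impossible. ■

A longer path lets us keep $\eta$ constant. The number of price levels is then the number of truth assignments, up to a polynomial factor. Recall that SETH asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

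*Proposition 4:* Fix a rational $\tau\in(0,1)$ and $\delta\in(0,1)$. Unless SETH fails, no algorithm solves $\epsilon$-PRICE in time $K^{1-\delta}$ times a polynomial in the input length. This holds even if every tax rate is $0$ or $\tau$ and every gain lies in $\{1/2,\ 1,\ 3/2,\ 1/(1-\tau)\}$.

*Proof:* Take $\eta=1/2$, and let $L$ be the least integer with $\rho^L\ge2^R+1$. Then $L=O(R)$. Let $\zeta$ be the largest number allowed by (12), and put

$$\epsilon=\frac1{16(R+2L)},\qquad\theta=2U .$$

The input length is polynomial in the length of $F$. Lemma 7 holds for every $\epsilon$-perturbation, so the required answer is yes if $F$ is satisfiable and no otherwise.

Since $a_{\max}=3/2$ and $p_{\max}=12\cdot2^n$, we have $K=O(R\,2^n)$. The assumed algorithm would decide satisfiability of any formula in conjunctive normal form in time $2^{(1-\delta)n}$ times a polynomial. This contradicts SETH. ■

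Thus, under SETH, the exponent of $K$ in Proposition 2 is optimal among all algorithms, including centralized ones.

The circuit has one further consequence. A relation on $\mathbb Q$ is *semilinear* if it is a Boolean combination of rational linear inequalities. It is *max-closed* if it contains the componentwise maximum of any two of its tuples.

*Proposition 5:* It is NP-complete to decide whether a system of constraints of the forms

$$x\le y+z,\qquad x\le\max\{y,z\},\qquad x\le1,\qquad x\le-1$$

has a rational solution. All four relations are semilinear and max-closed.

*Proof:* Each relation bounds one variable by a non-decreasing function of the others, so it is max-closed. Choosing one argument of each maximum leaves a linear system, so the problem is in NP.

Given $F$, take variables $t$, $A_k$, $B_k$ and the constraints

$$A_1\le2t-3U,\qquad B_1\le3U,$$

$$A_{k+1}\le\max\{A_k,B_k\}-2^{n-k},\qquad B_{k+1}\le A_k+2^{n-k},\qquad B_{k+1}\le B_k+2^{n-k}.$$

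For each clause, require $t\le Z-1$. Here $Z$ is the maximum of the $A_k$ for the literals $X_k$ of the clause and the $B_k$ for its literals $\neg X_k$.

By induction, every solution has $A_k\le t+h_k(t)$ and $B_k\le t-h_k(t)$. The clause constraints then give $H(t)\ge1$. Conversely, if $H(t)\ge1$, taking these bounds with equality gives a solution. By Lemma 4, the system is feasible exactly when $F$ is satisfiable.

Each right-hand side can be built from variables and the constants $\pm1$ by polynomially many additions and maxima, using repeated doubling for the constants. Introduce a variable for each constant $\pm1$ and each intermediate result, and bound it above by that constant or operation. All operations are monotone, so feasibility is unchanged. The new system uses only the four stated forms. ■

## VI. CONCLUSIONS

When an arc converts prices and flows at different rates, resource allocation with gains and arc costs can still be solved by monotone bidding, but selecting among its equilibria becomes NP-hard. One such arc is enough. With many such arcs, the dependence of the auction on the number of price levels has the best possible exponent under SETH.

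These lower bounds do not apply to untaxed RAP, and they use supplies written in binary. For the real-valued sink costs of Section II, they concern the choice among equilibria. We leave open whether some equilibrium of every such market can be found in polynomial time.

## REFERENCES

[1] A. K. Bangla and D. A. Castañón, "Pseudo-polynomial auction algorithm for nonlinear resource allocation," *Proc. American Control Conference*, 2011.

[2] A. R. Washburn, "Finite method for a nonlinear allocation problem," *J. Optim. Theory Appl.*, vol. 85, no. 3, pp. 705–726, 1995.

[3] P. Tseng and D. P. Bertsekas, "An $\epsilon$-relaxation method for separable convex cost generalized network flow problems," *Math. Prog.*, vol. 88, no. 1, pp. 85–104, 2000.

[4] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Math. Oper. Res.*, vol. 39, no. 2, 2014. arXiv:1109.3893.

[5] P. A. Samuelson, "Spatial price equilibrium and linear programming," *Amer. Econ. Rev.*, vol. 42, no. 3, 1952.

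[6] A. Nagurney, C. F. Nicholson, and P. M. Bishop, "Massively parallel computation of large-scale spatial price equilibrium models with discriminatory ad valorem tariffs," *Ann. Oper. Res.*, vol. 68, 1996.

[7] S. Chakraborty, N. Devanur, and C. Karande, "Market equilibrium with transaction costs," 2010. arXiv:1001.0393.

[8] E. R. Arunachaleswaran, S. Barman, and N. Rathi, "Fully polynomial-time approximation schemes for fair rent division," *Proc. SODA*, 2019. arXiv:1807.04163.

[9] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, 2001.

[10] M. Bodirsky and M. Mamino, "Tropically convex constraint satisfaction," *Theory Comput. Syst.*, vol. 62, no. 3, 2018.

[11] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," *Proc. ITCS*, 2020.

[12] J. C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems," *SIAM J. Comput.*, vol. 14, no. 1, 1985.

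[13] "Computing fixed points of $\ell_1$-contractions in polynomial time," 2026. arXiv:2612.23939.

[14] J. Fearnley, "How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time," 2026. arXiv:2612.02217.

[15] A. S. Kelso and V. P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica*, vol. 50, no. 6, 1982.

[16] B. C. Dean and N. Swar, "The generalized stable allocation problem," *Proc. WALCOM*, 2009.

[17] L. M. Goldschlager, "The monotone and planar circuit value problems are log space complete for P," *SIGACT News*, vol. 9, no. 2, 1977.

[18] L. M. Goldschlager, R. A. Shaw, and J. Staples, "The maximum flow problem is log space complete for P," *Theoret. Comput. Sci.*, vol. 21, 1982.

[19] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," *Proc. SODA*, 2015.
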